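# A Short Proof that Approximate Equilibria of Dynamic Oligopoly Models Approach Exact Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give a short, self-contained proof of the approximation theorem of Farias, Saure, and Weintraub. The theorem concerns discounted oligopoly models with finitely many states, bounded investment, transitions that are continuous in investment, and entry costs and integrable sell-off values that have densities. It says that, when all states receive positive weight, $\epsilon$-weighted Markov perfect equilibria approach the set of exact equilibria as $\epsilon$ vanishes. Our proof takes limits in one-period inequalities, with the value vector as a separate variable. It needs neither continuity of best responses nor continuity of infinite-horizon payoffs. It also covers unbounded cutoff strategies and does not assume that optimal investment is unique.

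## 1 Introduction

Industry models in the tradition of Ericson and Pakes (1995) are usually solved by computer, and in large instances the output is only an approximate Markov perfect equilibrium (MPE): no firm gains much by deviating from it. Economic predictions, however, depend on the strategies themselves. One therefore wants to know that strategies with small deviation gains lie near exact equilibrium strategies.

Farias, Saure, and Weintraub (2011) (hereafter, FSW) provide this link in their Theorem E.1, which assumes that deviation gains are averaged with strictly positive weights.[^1] Their argument has three inputs:

- **(a)** compactness of the strategy space;
- **(b)** joint continuity of discounted payoffs in all strategies;
- **(c)** continuity of the best response operator.

Input (a) is addressed in a footnote, and (b) is stated without proof. Input (c) relies on a condition that makes optimal investment unique. For its proof FSW refer to Doraszelski and Satterthwaite (2010), who use two lemmas of Whitt (1980).

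Our contribution is a proof of the full theorem that uses none of these inputs. The value vectors of the approximate equilibria are bounded, so they converge along a subsequence. We do not need to know in advance that their limit is the value of any strategy. The one-period inequalities survive in the limit, and they identify it as an equilibrium value. The same inequalities dispose of exit cutoffs that diverge.

Section 2 reviews earlier arguments. Sections 3 and 4 set out the model and the equilibrium concepts. Section 5 contains the proof and compares it with the alternatives, and Section 6 concludes. Two appendices, neither needed for the proof, give examples and treat weights that change along the sequence.

[^1]: Numbering and comparisons refer to the July 2011 manuscript. Its Theorems D.1–D.3 are quoted or adapted from work of de Farias and Van Roy. They concern the accuracy of a single approximate best response and play no role here.

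## 2 Related Literature

Anderson (1986) develops the general principle that approximate solutions lie near exact ones. For games, limits of $\epsilon$-equilibria are studied by Fudenberg and Levine (1986). The simplest earlier argument we know fixes a deviation and passes to the limit in the inequality between discounted payoffs; see, for example, Theorem 3.6.2 of Tembine, Le Boudec, El-Azouzi, and Altman (2011). We call this the *fixed-deviation argument*. It avoids (c), but it needs (b), and it needs (a) to reach a conclusion about distances.

Our tools are classical. The description of stationary equilibria by one-period conditions on strategies and values, and limit arguments in those conditions, go back to Fink (1964). Filar, Schultz, Thuijsman, and Vrieze (1991) treat strategies and values as joint unknowns. Our first step is the policy improvement argument of Howard (1960), which we reproduce. Allowing infinite cutoffs is close to the device of Doraszelski and Satterthwaite (2010), who represent cutoffs by probabilities. What we add is the combination of these tools into a proof of the FSW theorem, including the return from infinite cutoffs to exact equilibria that are close in the original norm.

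## 3 A Dynamic Oligopoly Model

We use the model of FSW and list only the assumptions we need.

### 3.1 Model and Notation

**State Space.** Individual states belong to a finite set $\mathcal X$. An industry state $s$ counts the firms at each individual state, with at most $N$ firms in total. Let $\mathcal S$ be the set of industry states and $\mathcal S^e$ the subset with fewer than $N$ firms. An incumbent's situation is a point $y=(x,s)$ of the finite set $\mathcal Y=\{(x,s):s(x)>0\}$.

**Profits.** An incumbent earns $\pi(y)$ in the current period, where $|\pi|\le\bar\pi$. The discount factor is $\beta\in(0,1)$.

**Exit and Investment.** In each period an incumbent privately draws a sell-off value $\kappa>0$, which has a density and a finite mean. It either collects $\kappa$ and leaves, or stays and invests $a\in[0,\bar\iota]$ at cost $da$, where $d\ge0$. A firm that stays moves from $x$ to $x'$ with probability $p(x'|x,a)$, which is continuous in $a$.

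**Entry.** Each vacant position has one short-lived potential entrant, whose private entry cost $\phi$ has a density. Entrants start the next period at $x^e\in\mathcal X$. Sell-off values, entry costs, and investment shocks are mutually independent across firms and periods, and their laws do not change.

**Strategies.** An incumbent strategy $\mu=(\iota,\rho)\in\mathcal M$ consists of functions $\iota:\mathcal Y\to[0,\bar\iota]$ and $\rho:\mathcal Y\to\mathbb R$. The firm leaves if $\kappa>\rho(y)$ and otherwise invests $\iota(y)$. An entry strategy $\lambda\in\Lambda=\mathbb R^{\mathcal S^e}$ prescribes entry when $\phi<\lambda(s)$. We call $\sigma=(\mu,\lambda)$ a *profile*.

### 3.2 One-Period Operators

Suppose that all other firms follow $\sigma$, and that a firm values its next situation $y_1$ by a vector $v\in\mathbb R^{\mathcal Y}$. The value of staying and investing $a$, the value of using $\mu'=(\iota',\rho')$ for one period, and the gross value of entering are

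$$
\begin{aligned}
C^a_\sigma v(y)&=-da+\beta E_\sigma[v(y_1)\mid y_0=y,\ \text{the firm stays and invests }a],\\
T^{\mu'}_\sigma v(y)&=\pi(y)+E[\kappa\mathbf 1\{\kappa>\rho'(y)\}]+\mathcal P[\kappa\le\rho'(y)]\,C^{\iota'(y)}_\sigma v(y),\\
W_\sigma v(s)&=\beta E_\sigma[v(x^e,s_1)\mid s_0=s,\ \text{the firm enters}].
\end{aligned}
$$

Let $V^{\mu'}_\sigma$ be the expected discounted payoff from using $\mu'$ forever.[^2] Inequalities between vectors are componentwise. We record two consequences of the definitions.

**(P1) One-period continuity.** The quantities $\mathcal P[\kappa\le r]$, $E[\kappa\mathbf 1\{\kappa>r\}]$, and $\mathcal P[\phi<r]$ are continuous in $r\in[-\infty,\infty]$, because the shocks have densities and $\kappa$ is integrable. The next state is determined by finitely many independent exit, entry, and investment outcomes. Hence each coordinate of $T^{\mu'}_\sigma v$ and $W_\sigma v$ is a polynomial in $v$, $\iota'$, the probabilities $p$, and these three quantities evaluated at the cutoffs. Both are therefore jointly continuous in $(\mu',\sigma,v)$, even when cutoffs range over $[-\infty,\infty]$.

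**(P2) Iteration.** We can write $T^{\mu'}_\sigma v=g+\beta Pv$. Here $P$ is the firm's substochastic transition matrix on $\mathcal Y$, and its expected current payoff $g$ satisfies $\|g\|_\infty\le\bar\pi+d\bar\iota+E[\kappa]$. Summing payoffs over time gives $V^{\mu'}_\sigma=\sum_{t\ge0}(\beta P)^tg$. Thus $V^{\mu'}_\sigma$ is bounded uniformly over strategies and is a fixed point of $T^{\mu'}_\sigma$. This operator is monotone, and its iterates converge to $V^{\mu'}_\sigma$ from every starting vector.

[^2]: As in the Bellman operator of FSW, only firms that stay pay for investment. If a departing firm also pays, move the investment cost out of $C$ and into $T$ as a separate term. It then cancels from the comparison in Step 3 below, and the proof is otherwise unchanged.

## 4 Equilibrium

For $\sigma=(\mu,\lambda)$, write $V_\sigma=V^\mu_\sigma$ and $V^*_\sigma=\sup_{\mu'\in\mathcal M}V^{\mu'}_\sigma$, with the supremum taken state by state.

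**Definition 4.1.** *A profile $\sigma\in\mathcal M\times\Lambda$ is an MPE if $V^*_\sigma=V_\sigma$ and $\lambda=W_\sigma V_\sigma$.*

Let $\Gamma$ be the set of MPE, and let $\mathcal D(\Gamma,\sigma)=\inf_{\sigma'\in\Gamma}\|\sigma'-\sigma\|_\infty$, with $\inf\emptyset=\infty$. Fix weights $\nu$ on $\mathcal Y$ and $\hat\nu$ on $\mathcal S^e$, and write $\|f\|_{1,\nu}=\sum_y\nu(y)|f(y)|$.[^3]

**Definition 4.2.** *A profile $\sigma\in\mathcal M\times\Lambda$ is an $\epsilon$-weighted MPE if*

$$
\|V^*_\sigma-V_\sigma\|_{1,\nu}\le\epsilon\qquad\text{and}\qquad\|\lambda-W_\sigma V_\sigma\|_{1,\hat\nu}\le\epsilon .
$$

[^3]: FSW take $\hat\nu$ to be induced by $\nu$, and their proof reads the hypothesis $\nu>0$ as including $\hat\nu>0$. We allow any positive $\hat\nu$. Appendix A shows that its positivity cannot be dropped.

## 5 Approximating MPE

### 5.1 The Theorem and Its Proof

The following is Theorem E.1 of FSW, under the assumptions of Section 3.1.

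**Theorem 5.1.** *Let $\nu$ and $\hat\nu$ be strictly positive. If $\sigma_n=(\mu_n,\lambda_n)$ is an $\epsilon_n$-weighted MPE for each $n$ and $\epsilon_n\to0$, then $\mathcal D(\Gamma,\sigma_n)\to0$.*

*Proof.* If not, we may pass to a subsequence on which $\mathcal D(\Gamma,\sigma_n)$ is bounded away from zero. Write $\mu_n=(\iota_n,\rho_n)$ and $v_n=V_{\sigma_n}$. Let $\delta_n$ be $\epsilon_n$ divided by the smallest entry of $\nu$ and $\hat\nu$. Then $\delta_n\to0$ and

$$
V^*_{\sigma_n}\le v_n+\delta_n,\qquad\|\lambda_n-W_{\sigma_n}v_n\|_\infty\le\delta_n. \tag{5.1}
$$

*Step 1: One-period deviations gain little.* Fix $n$ and $\mu'\in\mathcal M$. Let $\mu''$ agree with $\mu'$ at the states where $T^{\mu'}_{\sigma_n}v_n>v_n$, and with $\mu_n$ elsewhere. Then $T^{\mu''}_{\sigma_n}v_n=\max(T^{\mu'}_{\sigma_n}v_n,v_n)$. By (P2), the iterates of $T^{\mu''}_{\sigma_n}$ increase from $v_n$ to $V^{\mu''}_{\sigma_n}$, so

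$$
T^{\mu'}_{\sigma_n}v_n\le V^{\mu''}_{\sigma_n}\le v_n+\delta_n. \tag{5.2}
$$

*Step 2: Pass to the limit.* Along a further subsequence, the bounded vectors $v_n$ and $\iota_n$ converge to some $v$ and $\iota$. We may also suppose that $\rho_n\to\rho$ and $\lambda_n\to\lambda$ coordinatewise in $[-\infty,\infty]$. Put $\mu=(\iota,\rho)$ and $\sigma=(\mu,\lambda)$. Applying (P1) to (5.2), to $v_n=T^{\mu_n}_{\sigma_n}v_n$, and to the entry bound in (5.1) gives

$$
T^{\mu'}_\sigma v\le v=T^\mu_\sigma v\quad\forall\mu'\in\mathcal M,\qquad\lambda=W_\sigma v. \tag{5.3}
$$

In particular, $\lambda$ is finite.

*Step 3: Return to finite cutoffs.* Set $\tilde\rho_n(y)=\rho(y)$ where $\rho(y)$ is finite, and $\tilde\rho_n(y)=\rho_n(y)$ elsewhere. The profile $\tilde\sigma_n=((\iota,\tilde\rho_n),\lambda)$ lies in $\mathcal M\times\Lambda$, and $\|\tilde\sigma_n-\sigma_n\|_\infty\to0$. For large $n$, the cutoffs $\tilde\rho_n$ and $\rho$ almost surely prescribe the same exit decisions:

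- If $\rho(y)=-\infty$, then eventually $\rho_n(y)<0<\kappa$, so both prescribe exit.
- If $\rho(y)=+\infty$, put $c=C^{\iota(y)}_\sigma v(y)$. For the deviation with investment $\iota$ and constant cutoff $c$, (5.3) reads $\pi(y)+E[\max(\kappa,c)]\le\pi(y)+c$. Hence $\kappa\le c$ almost surely. Eventually $\rho_n(y)>c$, so both prescribe staying.

For large $n$, replacing $\rho$ by $\tilde\rho_n$ therefore changes none of the operators in (5.3). Iterating by (P2) yields $V^{\mu'}_{\tilde\sigma_n}\le v=V_{\tilde\sigma_n}$ for all $\mu'\in\mathcal M$, and then $\lambda=W_{\tilde\sigma_n}V_{\tilde\sigma_n}$. Thus $\tilde\sigma_n\in\Gamma$ and $\mathcal D(\Gamma,\sigma_n)\le\|\tilde\sigma_n-\sigma_n\|_\infty\to0$, a contradiction. □

### 5.2 Discussion

Beyond (P1) and (P2), the proof uses only the Bolzano–Weierstrass theorem.

**Comparison with FSW.** We never select a best response, so its existence, uniqueness, and continuity do not arise. This removes the dependence on Doraszelski and Satterthwaite (2010) and Whitt (1980), along with the assumption of unique investment choice admissibility. We also use no existence theorem for MPE.

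**Comparison with the Fixed-Deviation Argument.** If (a) and (b) are granted, that argument is shorter than ours. But (a) fails in this model, where even $\Gamma$ can be unbounded (Appendix A), so as it stands the argument covers only sequences with bounded cutoffs.

The direct way to complete it is to prove (b) for extended cutoffs, take the limit, and then handle infinite cutoffs by a policy improvement comparison and a replacement, as in Steps 1 and 3. Our proof shows that (b) becomes redundant when the comparison is made before the limit. The saving over this route is one elementary lemma, which is much less than the saving over the proof of FSW.

## 6 Conclusions and Extensions

We have derived the approximation theorem of FSW from a limit in one-period inequalities. The weights enter only through (5.1). They may therefore vary with $n$, provided that $\epsilon_n$ divided by the smallest weight tends to zero. Appendix B applies this observation to long-run weights under an irreducibility assumption. Like the original theorem, our result gives no rate of convergence and does not select among multiple equilibria.

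## A Examples

**Unbounded Cutoffs.** Let $\pi\equiv-L$ with $L>E[\kappa]$, and put $v\equiv E[\kappa]-L<0$. Consider any profile $\sigma$ with $\iota\equiv0$, $\rho\le0$, and $\lambda\equiv\beta(E[\kappa]-L)$. Incumbents leave at once, so $V_\sigma=v$ and $\lambda=W_\sigma v$. Since $C^a_\sigma v<0$ for all $a$, every $\mu'$ satisfies $T^{\mu'}_\sigma v\le-L+E[\kappa]=v$. By (P2), $\sigma\in\Gamma$.

Taking $\rho_n\equiv-n$ gives exact equilibria with no convergent subsequence in $\mathcal M\times\Lambda$. The restriction to bounded cutoffs in footnote 26 of FSW thus needs an argument, and Step 3 takes its place.

**Positive Entry Weights.** The empty industry $s=0$ belongs to $\mathcal S^e$ but appears in no element of $\mathcal Y$. Changing $\lambda(0)$ affects neither incumbent values nor the entry condition at any other state. If $\hat\nu(0)=0$, we may therefore set $\lambda_n(0)=n$ in any sequence of $\epsilon_n$-weighted MPE without violating Definition 4.2. Entry cutoffs in $\Gamma$ are uniformly bounded by (P2), so the conclusion of Theorem 5.1 then fails. In particular, $\hat\nu$ cannot be taken to be just the marginal of $\nu$.

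## B Long-Run Weights

FSW state without proof that their theorem extends to long-run weights when the industry state process is irreducible and aperiodic. Some restriction on cutoffs is needed for irreducibility, since the empty industry is absorbing when nobody enters. We prove a version with restrictions of the type in their footnote 27.

**Corollary B.1.** *Let $K\subset\mathcal M\times\Lambda$ consist of the profiles whose exit cutoffs lie in a given compact interval and whose entry cutoffs lie in a given closed, possibly unbounded, interval. Suppose the industry state process is irreducible under every profile in $K$. Let $\sigma_n\in K$ have invariant distribution $q_n$, and let it be an $\epsilon_n$-weighted MPE for weights satisfying $\nu_n(x,s)\ge\alpha q_n(s)$ and $\hat\nu_n(s)\ge\alpha q_n(s)$, where $\alpha>0$ is fixed. If $\epsilon_n\to0$, then $\mathcal D(\Gamma,\sigma_n)\to0$.*

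*Proof.* It suffices to show that every limit point $q$ of $\{q_n\}$ is strictly positive. The weights are then eventually bounded away from zero, so (5.1) holds with $\delta_n\to0$ and the proof of Theorem 5.1 applies.

Take a subsequence along which $q_n\to q$ and $\sigma_n\to\sigma$, allowing infinite entry cutoffs. Industry transition probabilities are continuous for the reason given in (P1). Hence $q$ is invariant under $\sigma$, and the process cannot leave the support $A$ of $q$.

For $s\in A\cap\mathcal S^e$ we have

$$
|\lambda_n(s)-W_{\sigma_n}V_{\sigma_n}(s)|\le\frac{\epsilon_n}{\alpha q_n(s)}\to0.
$$

Values are uniformly bounded, so the limiting entry cutoffs are finite on $A$. Replace any infinite cutoffs outside $A$ by admissible finite ones. This produces a profile in $K$ under which the process still cannot leave $A$. Irreducibility gives $A=\mathcal S$. □
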